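# The Bayes Regret of the Laplacian Kernelized Bandit on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Amini model a network of bandit users by a Gaussian process whose kernel is the inverse regularized graph Laplacian times an arm kernel. The standard Bayesian guarantee for this model is $\tilde O(\sqrt{\tilde dT})$, where $\tilde d$ is an effective dimension. We determine the optimal Bayes regret, up to logarithmic factors, for every user graph and every sequence of user arrivals. For a fixed finite pool of arms and bounded prior scales, it is $\tilde\Theta(\tilde d)$, with no factor $\sqrt T$, and their algorithms LK-GP-UCB and LK-GP-TS attain it. A weighted version holds when the prior variances are arbitrarily unequal. For a continuum of arms on the sphere, with a linear or squared exponential kernel, the answer is different: it is a packing number of the arrivals in the resistance metric, attained by an online clustering algorithm. On a cycle the two rates are $T^{1/2}$ and $T^{2/3}$, where the standard bound is $T^{3/4}$. The Laplacian structure is essential, as the first result fails by a polynomial factor for a band-pass graph filter.

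## 1 Introduction

In the Gang of Bandits problem (Cesa-Bianchi et al., 2013), a learner serves users who are the vertices of a known graph, and neighboring users have similar reward functions. The basic question is how much regret is unavoidable on a given graph with a given stream of users.

Wu and Amini (2026) approach the problem through the multi-user kernel
$$K((x,u),(x',u'))=[L_\rho^{-1}]_{u,u'}\,K_x(x,x'),\qquad L_\rho=L+\rho I .$$
From the Gaussian process (GP) prior with this kernel they derive two algorithms, LK-GP-UCB and LK-GP-TS, and prove a worst-case bound $\tilde O(\tilde d\sqrt T)$. Under the prior itself, general GP theory gives $\tilde O(\sqrt{\tilde dT})$ (Krause and Ong, 2011; Russo and Van Roy, 2014). These bounds leave open whether $\tilde d$ measures the difficulty of a graph, and whether the algorithms are close to optimal for their own model. Appendix A discusses further related work.

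We characterize the optimal Bayes regret graph by graph. Measure the distance between users by the square root of their effective resistance. Let $P(r,J)$ be the largest number of rounds that can be split into $J$ groups so that, within each group, the users are at mutual distance at least $r$. When the prior variances are of order one, the optimal Bayes regret is, up to logarithms,
$$\max_{r\le1}\ r^2P(r,r^{-2})\ \approx\ \tilde d\quad\text{for a finite pool},\qquad\qquad \max_{r\le 1}\ r^2P(r,r^{-4})\quad\text{for the sphere}.$$

The paper contributes the following.

- For a finite pool, we prove matching bounds for every graph and arrival sequence. They show that LK-GP-UCB and LK-GP-TS are Bayes optimal up to logarithms (Theorem 4.1).
- For a continuum of arms, we prove matching bounds with a new algorithm. The lower bound rotates each user's reward function by a different angle, as in the Mermin–Wagner argument (Theorem 4.2).
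- Both answers depend only on how often each user arrives. The order of arrivals, and advance knowledge of it, therefore affect only logarithmic factors.
- For the band-pass priors that Wu and Amini suggest as future work, the effective dimension need not determine the regret (Proposition 4.2).

**Notations.** We write $[n]=\{1,\dots,n\}$, and $e_u$ is a standard basis vector. A *dyadic* $r$ is an element of $\{1,\frac12,\frac14,\dots\}$. The symbols $\lesssim$ and $\asymp$ hide constants, while $\tilde O$ and $\tilde\Theta$ also hide powers of $\log(eT)$. The constants $c,C$ may change from line to line.

## 2 Problem Formulation

### 2.1 Gang of Bandits with a Laplacian Prior

Let $L$ be the Laplacian of a graph on $[n]$ with edge weights $w_{uv}\ge0$, let $\rho>0$, and put $G=L_\rho^{-1}$. The arm set $\mathcal D$ carries a kernel with $K_x(x,x)=1$, and $Z$ denotes a centered GP with covariance $K_x$. The reward functions form a centered GP with
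$$\mathbb E\,f_u(x)f_v(x')=G(u,v)K_x(x,x').$$

A *schedule* $(u_t,\mathcal D_t)_{t\le T}$ of users and decision sets is fixed in advance and is otherwise arbitrary. In round $t$ the learner sees $(u_t,\mathcal D_t)$, picks $x_t\in\mathcal D_t$, and observes $y_t=f_{u_t}(x_t)+\varepsilon_t$. The noises are independent $N(0,1)$. Other noise levels reduce to this one by rescaling $L_\rho$.

Let $\Delta_t=\max_{\mathcal D_t}f_{u_t}-f_{u_t}(x_t)$. The Bayes regret of a policy $\pi$ is
$$\mathrm{BR}_T(\pi)=\mathbb E\sum_{t\le T}\Delta_t .$$
We write $\mathrm{BR}^*_T$ for its infimum over all policies, including those that know the schedule. The algorithms below do not know it.

### 2.2 Two Measures of Complexity

Define the prior scale and the resistance distance by
$$s(u)^2=G(u,u),\qquad \operatorname{dist}(u,v)^2=G(u,u)+G(v,v)-2G(u,v).$$
Put $s_t=s(u_t)$ and $s_{\max}=\max_ts_t$. For a set $S$ of rounds, let $G_S=[G(u_i,u_j)]_{i,j\in S}$ and $\gamma(S)=\log\det(I+G_S)$.

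**Definition 2.1 (Scaled Information Gain).**
$$\Gamma_T=\int_0^\infty\gamma(\{t:s_t\le b\})\,\frac{db}{b^2}.$$

This number lies between $\gamma([T])/\max_ts_t$ and $\gamma([T])/\min_ts_t$. Users with a small prior scale receive more weight because their arms are more often nearly tied.

**Definition 2.2 (Packing Complexity).** A set of rounds is *$r$-separated* if $\operatorname{dist}(u_i,u_j)\ge r$ for all distinct $i,j$ in it. Let $P(r,J)$ be the largest size of a union of $J$ such sets, and put
$$\Lambda_T=\max_{r\text{ dyadic}}r^2P(r,r^{-4}).$$

Note that $\Lambda_T\ge1$. Neither $\Gamma_T$ nor $\Lambda_T$ changes when the rounds are permuted.

## 3 Algorithms

### 3.1 Finite Pools: UCB and Thompson Sampling

Let $\mu_t(x)$ and $\sigma_t^2(x)$ be the posterior mean and variance of $f_{u_t}(x)$ given the first $t-1$ rounds. The algorithms of Wu and Amini maximize over $\mathcal D_t$ the indices
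$$\mu_t(x)+\beta\sigma_t(x)\quad\text{(LK-GP-UCB)},\qquad\mu_t(x)+\beta z_t(x)\sigma_t(x)\quad\text{(LK-GP-TS)},$$
where the $z_t(x)$ are independent $N(0,1)$. For a pool of $m$ arms we take $\beta=\sqrt{8\log(2mT)}$.

### 3.2 The Sphere: Resistance Clustering

Our algorithm RC-EXP2 maintains cells. Each cell has a scale, a center, and its own adversarial linear bandit. In round $t$:

1. Let $r_t$ be the smallest dyadic $r$ such that at least $r^{-4}$ rounds $i\le t$ have $\operatorname{dist}(u_i,u_t)<r$. The value $r=1$ always qualifies.
2. Assign the round to a cell of scale $r_t$ whose center is at distance less than $3r_t$ from $u_t$. If there is none, open one with center $u_t$.
3. Play the arm chosen by that cell's bandit, and pass the reward to that bandit.

Each bandit is EXP2 with optimal-design exploration and the doubling trick. Put $q=\lceil C_1\log(eT)\rceil$ for a large constant $C_1$, and $N=(q+1)^d$. The bandit's arms form a geodesic $1/(qT)$-net of the sphere, and its features are the monomials of degree at most $q$. Rewards are clipped at $\pm2A(\sqrt N+q)$, with $A$ as in Assumption 3 below.

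## 4 Regret Analysis

### 4.1 Assumptions

**Assumption 1 (Finite Pool).** $|\mathcal D|=m$, every $|\mathcal D_t|\ge2$, and $\operatorname{Var}(Z(x)-Z(x'))\ge\kappa^2>0$ for $x\ne x'$.

**Assumption 2 (Sphere).** Every $\mathcal D_t$ is the unit sphere of $\mathbb R^d$, $d\ge2$. The kernel $K_x(x,x')=\sum_{k\ge0}a_k\langle x,x'\rangle^k$ is nonconstant, with $0\le a_k\le Ce^{-ck}$.

**Assumption 3 (Bounded Prior Scales).** $1/A\le s(u)\le A$ for all users.

Assumption 1 allows singular Gram matrices. Assumption 2 covers the linear and squared exponential kernels on normalized features, the two kernels in the experiments of Wu and Amini.

### 4.2 Optimal Regret via Effective Dimension

**Theorem 4.1 (Finite Pool).** *Under Assumption 1, for every graph, every $\rho>0$ and every schedule,*
$$\frac{\kappa}{11}\,\Gamma_T\ \le\ \mathrm{BR}_T^*\ \le\ \mathrm{BR}_T(\text{LK-GP-UCB})\ \le\ C\,\frac{m^2(1+s_{\max}^2)}{\kappa}\,\log^2(2mT)\,\Gamma_T ,$$
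*where $C$ is universal. LK-GP-TS satisfies the same upper bound with $\log^4$ in place of $\log^2$.*

The effective dimension of Wu and Amini is $\tilde d=\log\det(I+K_T)/\log(1+T\max_us(u)^2)$, where $K_T$ is the kernel matrix of the played pairs. Let $S_a$ be the set of rounds in which arm $a$ is played. By monotonicity and subadditivity, both $\log\det(I+K_T)$ and $\gamma([T])$ lie between $\max_a\gamma(S_a)$ and $\sum_a\gamma(S_a)$. So for a fixed pool, under Assumption 3,
$$\mathrm{BR}^*_T=\tilde\Theta(\tilde d).$$

The factor $\sqrt T$ disappears for the following reason. Resolving a gap of size $r$ for a ball of users of radius $r$ costs regret about $1/r$. The ball has such a gap with prior probability about $r$. Each ball therefore costs a constant on average, and the number of relevant balls is comparable to the information gain.

### 4.3 Optimal Regret for a Continuum of Arms

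**Theorem 4.2 (Sphere).** *Under Assumptions 2 and 3 there is $C=C(d,K_x,A)$ such that, for every graph and every schedule,*
$$\frac{\Lambda_T}{C\log^C(eT)}\ \le\ \mathrm{BR}^*_T\ \le\ \mathrm{BR}_T(\text{RC-EXP2})\ \le\ C\log^C(eT)\,\Lambda_T .$$

The next result puts the two answers in a common form.

**Proposition 4.1.** *Under Assumption 3, with constants depending on $A$ and maxima over dyadic $r$,*
$$\Gamma_T=\tilde\Theta\Big(\max_r r^2P(r,r^{-2})\Big),$$
$$\Lambda_T\lesssim\max_r\min\big\{Tr^2,\ r^{-2}\log\det(I+r^2G_{[T]})\big\}\le\sqrt{T\gamma([T])}.$$

### 4.4 Rates on Particular Graphs

Let each user arrive $T/n$ times, in any order. Assumption 3 holds with $A=2$ in all three cases.

**Case 1: Independent users.** Take no edges and $\rho=1$. Then $P(r,J)=\min\{T,nJ\}$.

**Case 2: Complete graph.** Take unit weights and $\rho=1/n$. Distinct users have squared distance $2/(n+\rho)$. Hence $P(r,J)=\min\{T,nJ\}$ when $r^2$ is at most this value, and $P(r,J)=\min\{T,J\}$ otherwise.

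**Case 3: Cycle.** Take weights $n$, $\rho=1/n$ and $n\le T\le n^2$. Users $k$ steps apart have squared distance $\asymp k/n$. Cutting the cycle into arcs gives $P(r,J)\asymp\min\{T,\,J\min(n,r^{-2})\}$.

Up to logarithms, the rates are as follows.

| Graph | Standard bound $\sqrt{\tilde dT}$ | Optimum, finite pool | Optimum, sphere |
|---|---|---|---|
| Empty | $\sqrt{nT}$ | $n$ | $\sqrt{nT}$ |
| Complete | $\sqrt T+\min\{T/\sqrt n,\sqrt{nT}\}$ | $1+\min\{T/n,n\}$ | $\sqrt T+\min\{T/n,\sqrt{nT}\}$ |
| Cycle | $T^{3/4}$ | $T^{1/2}$ | $T^{2/3}$ |

**Comparison with band-pass priors.** Theorem 4.1 is false for general user kernels. On the cycle, the kernel $\cos(2\pi(u-v)/n)$ is a multiple of the projection onto one eigenspace of $L$.

**Proposition 4.2.** *Replace $G$ by this kernel. Take two independent arms, $n=T$ and $u_t=t$. For large $T$ we have $\Gamma_T=2\log(1+T/2)$, but $\mathrm{BR}_T^*\ge cT^{1/3}$.*

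**Scope.** All results concern averages over the prior, and they do not improve worst-case bounds over an RKHS ball. We do not claim sharp logarithms or sharp dependence on $m$, $\kappa$, $d$ and $A$. We do not know whether LK-GP-UCB attains the rate of Theorem 4.2.

## A Related Work

**Gangs of bandits and GP bandits.** Cesa-Bianchi et al. (2013) introduced the linear model, and Vaswani et al. (2017) read its penalty as a Gaussian Markov random field. Sessa et al. (2023) refine confidence bounds for the complete graph. Bayesian bounds of order $\sqrt{T\times\text{information gain}}$ go back to Srinivas et al. (2010). For worst-case regret without contexts, Ma and Scarlett (2026) show that this order is nearly optimal for general continuous kernels.

**Fast rates.** For one user and finitely many arms, Lai (1987) found Bayes regret of order $\log^2T$, and Atsidakou et al. (2023) proved finite-time upper bounds. These are the closest antecedents of Theorem 4.1, and we use their idea of integrating the gap against the prior. Applied user by user they give $\tilde O(n)$, which ignores the graph. Fast contextual rates are also known under margin conditions and regular i.i.d. contexts (Goldenshluger and Zeevi, 2013; Perchet and Rigollet, 2013). For one user and a continuum of arms, Bayesian $\sqrt T$ lower bounds are due to Rusmevichientong and Tsitsiklis (2010) and Scarlett (2018).

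**Techniques.** Lemma B.1 rests on Foster's (1949) identity applied to a reduced network, a combination used by Ding et al. (2012). Resistances appear in online learning in Herbster (2008) and Herbster et al. (2021). Running an adversarial bandit in adaptively chosen balls is an idea of Slivkins (2014). The Thompson sampling step in Lemma B.4 follows Agrawal and Goyal (2013). Lemma B.7 combines the rotations of Mermin and Wagner (1966) with the van Trees method (Gill and Levit, 1995). It bounds Fisher information by regret, as in Keskin and Zeevi (2014).

## B Proofs in Analysis

For $p\in[0,\infty)^n$ let $G^p=(L_\rho+\operatorname{diag}p)^{-1}$. Consider the walk that moves from $v$ to $v'$ with probability proportional to $w_{vv'}$, and is killed with probability proportional to $\rho+p_v$. For a set $V$ of users, let $h_u(v)$ be the probability that the walk started at $v$ first enters $V$ at $u$. We use two standard facts (Lyons and Peres, 2016, Chapter 2).

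**(N1)** The inverse of the submatrix $G^p_V$ has nonpositive off-diagonal entries and nonnegative row sums. Its $(u,u)$ entry is the minimum of $b^\top(L_\rho+\operatorname{diag}p)b$ over vectors $b$ that equal $e_u$ on $V$. The minimizer is $h_u$.

**(N2)** If $g\sim N(0,G^p)$, then $\mathbb E[g_v\mid g_V]=\sum_{u\in V}h_u(v)g_u$. In particular, $G^p(u,v)/G^p(v,v)$ is the probability that the walk from $u$ reaches $v$. This ratio lies in $[0,1]$ and is nonincreasing in $p$.

For the scalar field $g\sim N(0,G)$, let $\eta_i=g_{u_i}+\varepsilon_i$ and $v_t=\operatorname{Var}(g_{u_t}\mid\eta_{<t})$. Then $\gamma([T])=\sum_t\log(1+v_t)$. All lemmas are proved in Appendix C.

**Lemma B.1 (Separated Users).** *Let $V$ consist of users at mutual distance at least $r$, each with $s(u)\ge r$. Then*
$$\operatorname{tr}\big((G^p_V)^{-1}\big)\le 2|V|/r^2+\textstyle\sum_vp_v .$$

**Lemma B.2 (Packings Carry Information).** *Let $S$ be a union of $J$ $r$-separated sets of rounds, with $s_t\ge r$ on $S$. For all $\tau>0$,*
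$$\log\det(I+\tau G_S)\ge\frac{|S|}{J}\log\Big(1+\frac{\tau Jr^2}{2}\Big).$$

**Lemma B.3 (Screening).** *For every schedule, $\Gamma_T\le2\sum_tv_t/s_t$.*

### B.1 Proof of Theorem 4.1

**Lower bound.** After round $i$, reveal the whole function $Y_i=f_{u_i}+Z_i'$, where the $Z_i'$ are independent copies of $Z$. The arm $x_i$ is chosen before $Z_i'$ is drawn, and $K_x(x,x)=1$. So $Y_i(x_i)$ is a valid bandit observation, and every policy can be run on these data.

The covariance of $(Y_i)_i$ is $(G_{[T]}+I)\otimes K_x$. Hence $\hat f_t=\mathbb E[f_{u_t}\mid Y_{<t}]$ uses the regression weights of the scalar problem, and has the law of $\sqrt{s_t^2-v_t}\,Z$.

Put $\omega_t=\mathbb E\max_{\mathcal D_t}Z$. Keeping only two arms shows $\omega_t\ge\kappa/\sqrt{2\pi}$. Since $\mathbb Ef_{u_t}(x_t)=\mathbb E\hat f_t(x_t)\le\mathbb E\max_{\mathcal D_t}\hat f_t$,
$$\mathbb E\Delta_t\ge\omega_t\Big(s_t-\sqrt{s_t^2-v_t}\Big)\ge\frac{\kappa}{2\sqrt{2\pi}}\,\frac{v_t}{s_t}.$$
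Summing and applying Lemma B.3 gives $\mathrm{BR}^*_T\ge\kappa\Gamma_T/(4\sqrt{2\pi})\ge\kappa\Gamma_T/11$.

**Upper bound.** Let $B=2\beta$ for LK-GP-UCB and $B=5\beta^3$ for LK-GP-TS. We charge the uncertainty of an arm only when that arm is nearly tied with another:
$$c_t(x)=\sigma_t(x)\,\mathbf 1\big\{|f_{u_t}(x)-f_{u_t}(x')|\le B\sigma_t(x)\text{ for some }x'\in\mathcal D\setminus\{x\}\big\}.$$

**Lemma B.4 (Charging).** *Both algorithms satisfy $\mathrm{BR}_T\le45B\,\mathbb E\sum_tc_t(x_t)+s_{\max}$.*

Let $\mathcal E$ be the event that $|f_{u_i}(x)-f_{u_t}(x)|\le\beta\operatorname{dist}(u_i,u_t)$ for all $i,t,x$. It fails with probability at most $mT^2e^{-\beta^2/2}$. As $c_t\le s_{\max}$, its complement contributes at most $s_{\max}$ to $\mathbb E\sum_t c_t(x_t)$.

Fix an arm $a$ and a scale $r\le s_{\max}$. Put $J=\lceil r^{-2}\rceil$ and
$$Q=\{t:\ x_t=a,\ 3r<c_t(a)\le6r\}.$$

*Step 1: every open ball of radius $r$ contains the users of at most $J$ rounds of $Q$.* Otherwise the last such round $t$ is preceded by $J$ plays of $a$ within distance $2r$ of $u_t$. The posterior variance equals the least mean squared error of a linear estimator, with the design treated as fixed. Averaging those $J$ rewards therefore gives $\sigma_t^2(a)\le4r^2+1/J\le5r^2$. This contradicts $\sigma_t(a)>3r$.

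*Step 2: comparison with a deterministic set.* All rounds of $Q$ have $s_t\ge r$. Among the rounds with $s_t\ge r$, choose a maximal $r$-separated set $S_1$, then a maximal $r$-separated set $S_2$ of the remaining rounds, and so on up to $S_J$. Their union $S$ depends only on the schedule. Let
$$S'=\{i\in S:\ \operatorname{dist}(u_i,u_t)<r\text{ for some }t\in Q\}.$$
Count the pairs $(t,i)\in(Q\setminus S)\times S'$ at distance less than $r$. By maximality, each $t$ lies in at least $J$ pairs. By Step 1, each $i$ lies in at most $J$. Thus $|Q\setminus S|\le|S'|$. Also $Q\cap S\subseteq S'$, so $|Q|\le2|S'|$.

*Step 3: near ties are rare.* On $\mathcal E$, each $i\in S'$ has an arm $x'\ne a$ with
$$|f_{u_i}(a)-f_{u_i}(x')|\le6Br+2\beta r\le7Br.$$
For fixed $i$ and $x'$, this difference is Gaussian with standard deviation at least $\kappa s_i$. Hence $\mathbb P(i\in S',\mathcal E)\le6mBr/(\kappa s_i)$, and
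$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t\in Q}c_t(a)\Big]\le\frac{72mB}{\kappa}\,r^2\sum_{i\in S}\frac1{s_i}.\tag{1}$$

*Step 4: summation.* Apply Lemma B.2 with $\tau=1$ to $\{i\in S:s_i\le b\}$. Since $1\le Jr^2\le1+r^2$ and $\log(3/2)>2/5$,
$$r^2\sum_{i\in S}\frac1{s_i}=\int_0^\infty r^2\,|\{i\in S:s_i\le b\}|\,\frac{db}{b^2}\le\frac52(1+s_{\max}^2)\Gamma_T .$$
Sum (1) over the $m$ arms and over $r=2^{-j}s_{\max}/6$ for $0\le j\le\lceil\log_2T\rceil$. The rounds not covered have $c_t(x_t)\le s_{\max}/T$. Lemma B.4 now gives
$$\mathrm{BR}_T\lesssim B^2m^2\kappa^{-1}(1+s_{\max}^2)\log(2T)\,\Gamma_T+Bs_{\max}.$$
The last term is absorbed, because $\kappa\le2$ and
$$\Gamma_T\ge\frac{\log(1+s_{\max}^2)}{s_{\max}}\ge \frac{s_{\max}}{1+s_{\max}^2}.\qquad∎$$

### B.2 Proof of Theorem 4.2

Here constants may depend on $d$, $K_x$ and $A$, but not on $C_1$. The letter $\Theta$ denotes a factor of the form $Cq^C$, which may change from line to line.

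Let $R_\theta$ be the rotation by angle $\theta$ in the first two coordinates, and let $\partial g(x)=\frac{d}{d\theta}g(R_\theta x)|_{\theta=0}$. The *truncated model* has arm kernel $\sum_{k\le q}a_k\langle x,x'\rangle^k$, with GP $Z^{(q)}$ and RKHS $\mathcal H_q$. The elements of $\mathcal H_q$ are polynomials of degree at most $q$, so $\dim\mathcal H_q\le N$. They satisfy $\|g\|_\infty\le\|g\|_{\mathcal H_q}$.

By Bernstein's inequality for trigonometric polynomials, a polynomial $g$ of degree $k$ is $k\|g\|_\infty$-Lipschitz on the sphere and has $\|\partial^2g\|_\infty\le k^2\|g\|_\infty$. In the truncated model, $\mathbb E\|f_u\|^2_{\mathcal H_q}\le A^2N$, and Gaussian concentration gives
$$\mathbb P\big(\|f_u\|_{\mathcal H_q}>A(\sqrt N+q)\big)\le e^{-q^2/2}.\tag2$$

**Lemma B.5 (Truncation).** *The Bayes regrets of any policy in the original and truncated models differ by at most $CT^{5/2}e^{-cq}$.*

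**Lemma B.6 (Curvature).** *There are $c_0,M>0$ such that, in the truncated model with $q$ large, every user $u$ and every random arm $x$ satisfy*
$$\mathbb E[-\partial^2f_u(x)]\ge c_0s(u)-M\,\mathbb E[\max f_u-f_u(x)].$$

**Lemma B.7 (Self-Consistent Lower Bound).** *Fix any policy in the truncated model with $q$ large. Put $\delta_t=\mathbb E\Delta_t+e^{-q}$ and $p_u=\sum_{t:u_t=u}\delta_t$. Then $\delta_t\ge G^p(u_t,u_t)/\Theta$ for all $t$.*

**Lower bound.** Let $\mathcal R=\sum_t\delta_t=\sum_up_u$. Take $r$ attaining $\Lambda_T$, and put $J=r^{-4}$. Choose disjoint $r$-separated sets whose sizes $k_1,\dots,k_J$ sum to $P=P(r,J)$.

Lemma B.1 applies to each set with $r/A$ in place of $r$. A positive definite $k\times k$ matrix $X$ satisfies $\operatorname{tr}X\ge k^2/\operatorname{tr}X^{-1}$. So Lemma B.7 and the Cauchy–Schwarz inequality give
$$\Theta\,\mathcal R\ \ge\ \sum_{j=1}^J\frac{k_j^2}{2A^2k_j/r^2+\mathcal R}\ \ge\ \frac{P^2}{2A^2P/r^2+J\mathcal R}\ =\ \frac{\Lambda_T^2}{2A^2\Lambda_T+\mathcal R}.$$
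Either $\mathcal R\ge\Lambda_T$, or the right side is at least $\Lambda_T/(2A^2+1)$. In both cases $\mathcal R\ge\Lambda_T/\Theta$.

By Lemma B.5, the regret in the original model is at least
$$\Lambda_T/\Theta-Te^{-q}-CT^{5/2}e^{-cq}.$$
We have $\Lambda_T\ge1$, $T\le e^{q/C_1}$ and $q\ge C_1$. For large $C_1$, the subtracted terms therefore total at most half of the first.

**Upper bound.** By Lemma B.5 we may work in the truncated model. We use the following result (Bubeck et al., 2012; Lattimore and Szepesvári, 2020, Theorem 27.1). Consider $k$ arms in dimension $N$ and any fixed sequence of $\ell$ linear reward functions bounded by 1. Then EXP2 has expected regret at most $2\sqrt{3N\ell\log k}$ against every fixed arm. The doubling trick removes the need to know $\ell$, at the cost of a constant factor.

Condition on $f$ and on all noises. The cell assignment is deterministic, so each cell faces a fixed sequence of polynomials $f_{u_t}+\varepsilon_t$. By (2), all of them lie within the clipping level except on an event of probability at most $2Te^{-q^2/2}$. By Cauchy–Schwarz, that event contributes at most $\Theta$ to the regret. Outside it, a cell with $\ell$ rounds has regret at most $\Theta\sqrt\ell$ against any arm of the net. Rounding the comparators to the net costs at most $\sum_t\mathbb E\|f_{u_t}\|_\infty/T\le\Theta$ in total.

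In a cell with center $v$, compare with a maximizer $x_v^*$ of $f_v$. Let $\omega=\mathbb E\max Z^{(q)}\le\sqrt N$. The function $f_u-G(u,v)s(v)^{-2}f_v$ is centered and independent of $f_v$, so
$$\mathbb E[\max f_u-f_u(x_v^*)]=\omega\,\frac{s(u)s(v)-G(u,v)}{s(v)}\le\frac{\omega A}2\operatorname{dist}(u,v)^2 .$$
Suppose scale $r$ has $N_r$ cells and $n_r$ rounds. It then contributes at most $\Theta\,(\sqrt{N_rn_r}+n_rr^2)$. We bound the two counts.

- The centers at scale $r$ are at least $3r$ apart, and each has $r^{-4}$ rounds at distance less than $r$. Taking one such round per center gives an $r$-separated set. Hence $N_rr^{-4}\le P(r,r^{-4})$, and so $N_r\le r^2\Lambda_T$.
- A round with $r_t=r$ has fewer than $(r/2)^{-4}$ earlier rounds at distance less than $r/2$. Greedy coloring in time order gives $n_r\le P(r/2,(r/2)^{-4})\le4\Lambda_T/r^2$.

Each scale thus contributes at most $\Theta\Lambda_T$. Since $r_t\ge T^{-1/4}$, there are $O(\log(eT))$ scales. ∎

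### B.3 Proof of Proposition 4.1

Assumption 3 gives $\Gamma_T\asymp\gamma([T])$. Apply Lemma B.2 with separation $r/A$. The choice $(\tau,J)=(1,r^{-2})$ gives $r^2P(r,r^{-2})\lesssim\gamma([T])$. The choice $(\tau,J)=(r^2,r^{-4})$, together with $P\le T$, gives the first bound on $\Lambda_T$. The second follows because a minimum is at most the geometric mean.

It remains to bound $\gamma([T])$ from above. Let $r_t'$ be the smallest dyadic $r$ such that at least $r^{-2}$ rounds $i\le t$ are at distance less than $r$ from $u_t$. If $r_t'<1$, averaging the earlier ones gives $v_t\le3(r_t')^2$. If $r'_t=1$, then $v_t\le A^2$. By greedy coloring, at most $P(r/2,(r/2)^{-2})$ rounds have $r_t'=r$. Now use $\gamma([T])\le\sum_tv_t$ and sum over the $O(\log(eT))$ scales. ∎

### B.4 Proof of Proposition 4.2

The Gram matrix has unit diagonal and two nonzero eigenvalues, both $T/2$. This gives $\Gamma_T$.

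Put $\phi_t=2\pi t/T$. Then $f_t(a)=\langle\theta_a,(\cos\phi_t,\sin\phi_t)\rangle$, with independent standard Gaussian vectors $\theta_1,\theta_2\in\mathbb R^2$. Write $\theta_1-\theta_2=\varrho(\sin\alpha,-\cos\alpha)$, so that
$$f_t(1)-f_t(2)=\varrho\sin(\alpha-\phi_t).$$
Let $h=T^{-1/3}\le1/4$, and consider parameters $\theta$ with $\|\theta_1\|\le1$ and $\varrho,\alpha\in[1,2]$. Define $\theta'$ by keeping $\theta_1$ and $\varrho$ and replacing $\alpha$ with $\alpha-3h$. This changes only arm 2, and by at most $6h$.

Let $\mathrm{Reg}(\theta)$ be the expected regret of a given policy under $\theta$. While $\phi_t\le\alpha-h$, each play of arm 2 costs at least $h/2$ under $\theta$. The Kullback–Leibler divergence between the two laws of this initial segment is therefore at most $18h^2\cdot2\,\mathrm{Reg}(\theta)/h$.

Suppose $\mathrm{Reg}(\theta)\le1/(72h)$. By Pinsker's inequality, the two laws are then within total variation $1/2$. At least $hT/(2\pi)-1$ rounds have $\phi_t\in[\alpha-2h,\alpha-h]$. In these rounds $\theta$ and $\theta'$ have different best arms, with gaps at least $h/2$. Hence
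$$\mathrm{Reg}(\theta)+\mathrm{Reg}(\theta')\ge\frac h4\Big(\frac{hT}{2\pi}-1\Big).$$

In either case, $\mathrm{Reg}(\theta)+\mathrm{Reg}(\theta')\ge cT^{1/3}$. The map $\theta\mapsto\theta'$ preserves Lebesgue measure, and the prior density is bounded below on bounded sets. Integrating over $\theta$ proves the claim. ∎

## C Proof of Lemmas

### C.1 Proof of Lemma B.1

First let $p=0$. By (N1), there are $c_{uv},c_u\ge0$ with
$$G_V^{-1}=\sum_{u<v}c_{uv}(e_u-e_v)(e_u-e_v)^\top+\sum_uc_ue_ue_u^\top .$$
Multiplying by $G_V$ and taking traces gives Foster's identity:
$$|V|=\sum_{u<v}c_{uv}\operatorname{dist}(u,v)^2+\sum_uc_us(u)^2\ \ge\ \frac{r^2}2\operatorname{tr}G_V^{-1}.$$
For general $p$, insert into (N1) the minimizers $h_u$ for $p=0$. The trace grows by at most $\sum_vp_v\sum_{u\in V}h_u(v)^2$. This is at most $\sum_vp_v$, since $\sum_uh_u(v)\le1$. ∎

### C.2 Proof of Lemma B.2

We may assume that the sets $S_1,\dots,S_J$ are disjoint. We have
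$$\log\det(I+\tau G_S)=\log\det\Big(I+\tau\sum_{t\in S}G^{1/2}e_{u_t}e_{u_t}^\top G^{1/2}\Big).$$
By concavity of $\log\det$, this is at least $\frac1J\sum_j\log\det(I+\tau JG_{S_j})$. By Lemma B.1, the eigenvalues of $G_{S_j}^{-1}$ have mean at most $2/r^2$. The function $\ell\mapsto\log(1+\tau J/\ell)$ is convex and decreasing. So the $j$-th log-determinant is at least $|S_j|\log(1+\tau Jr^2/2)$. ∎

### C.3 Proof of Lemma B.3

Fix $b>0$, and put $V=\{u:s(u)\le b\}$ and $S=\{t:u_t\in V\}$. Given $\eta_{<t}$, the field $g$ has covariance $G^p$, where $p_u$ counts the earlier arrivals of $u$. For $t\notin S$, (N2) gives
$$v_t-\operatorname{Var}(g_{u_t}\mid\eta_{<t},g_V)=\sum_{u\in V}h_u(u_t)G^p(u,u_t)\le v_t\max_{u\in V}\frac{G(u,u_t)}{s_t^2}\le v_t\frac{b^2}{s_t^2}.\tag3$$
The last step uses $G(u,u_t)\le G(u,u)$.

Let $F_t=2I(g;\eta_{S\cap[t,T]}\mid\eta_{<t})$, where $I$ is mutual information. Then $F_1=\gamma(S)$ and $F_{T+1}=0$. For $t\in S$, the chain rule gives $F_t-F_{t+1}=\log(1+v_t)\le v_t$. For $t\notin S$,
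$$F_t-F_{t+1}=2I(\eta_t;\eta_{S\cap(t,T]}\mid\eta_{<t})\le2I(\eta_t;g_V\mid\eta_{<t})=\log\frac{1+v_t}{1+\operatorname{Var}(g_{u_t}\mid\eta_{<t},g_V)} .$$
By (3), this is at most $v_tb^2/s_t^2$. Summing over $t$ gives
$$\gamma(S)\le\sum_tv_t\min\{1,b^2/s_t^2\}.$$
Finally, $\int_0^\infty\min\{1,b^2/s^2\}\,b^{-2}db=2/s$. ∎

### C.4 Proof of Lemma B.4

Let $\mathcal C_t$ be the event that $|f_{u_t}(x)-\mu_t(x)|\le\beta\sigma_t(x)$ for all $x$. Let $\mathcal Z_t$ be the event that $|z_t(x)|\le\beta$ for all $x$. Each fails with probability at most $me^{-\beta^2/2}$, and $\mathbb E\Delta_t^2\le4ms_{\max}^2$. By Cauchy–Schwarz, these failures contribute at most $s_{\max}$ to the regret.

Let $x^*$ be the best arm in round $t$, and put $f^*=f_{u_t}(x^*)$.

For LK-GP-UCB, $\Delta_t\le2\beta\sigma_t(x_t)$ on $\mathcal C_t$. If $x_t\ne x^*$, then $x^*$ serves as $x'$ in the definition of $c_t(x_t)$. Hence $\Delta_t\le Bc_t(x_t)$.

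For LK-GP-TS, condition on $f$ and the past, and assume $\mathcal C_t$. Note that $\beta\ge2$. On $\mathcal Z_t$, the index of each arm $x$ is within $2\beta^2\sigma_t(x)$ of $f_{u_t}(x)$, so
$$\Delta_t\le2\beta^2(\sigma_t(x_t)+\sigma_t(x^*)).$$
Let $\mathcal W$ be the event that every available arm other than $x^*$ has index below $f^*+\beta\sigma_t(x^*)$. On $\mathcal Z_t$ there are two cases.

- If $\sigma_t(x^*)\le2\beta\sigma_t(x_t)$, then $\Delta_t\le B\sigma_t(x_t)$, and so $\Delta_t\le Bc_t(x_t)$.
- Otherwise $x_t\ne x^*$ and $\Delta_t\le B\sigma_t(x^*)$, so $\Delta_t\le Bc_t(x^*)$. The largest index is at most $f^*+2\beta^2\sigma_t(x_t)<f^*+\beta\sigma_t(x^*)$, so $\mathcal W$ occurs.

The event $\mathcal W$ is independent of $z_t(x^*)$, and $\mathcal W\cap\{z_t(x^*)\ge2\}$ forces $x_t=x^*$. Thus $\mathbb P(\mathcal W)\le44\,\mathbb P(x_t=x^*)$. Under the conditioning, we conclude that
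$$\mathbb E[\Delta_t\mathbf 1_{\mathcal Z_t}]\le B\,\mathbb Ec_t(x_t)+44B\,c_t(x^*)\,\mathbb P(x_t=x^*)\le45B\,\mathbb Ec_t(x_t).\qquad∎$$

### C.5 Proof of Lemma B.5

Write $Z=\sum_k\sqrt{a_k}Z_k$, with independent $Z_k$ of covariance $\langle x,x'\rangle^k$. The RKHS of $Z_k$ has dimension at most $(k+1)^d$, so $\mathbb E\|Z_k\|_\infty^2\le(k+1)^d$. Put $\|g\|_*=\|g\|_\infty+\|\partial^2g\|_\infty$. Bernstein's inequality gives
$$\big(\mathbb E\|Z-Z^{(q)}\|_*^2\big)^{1/2}\le\sum_{k>q}\sqrt{a_k}\,(1+k^2)(k+1)^{d/2}\le Ce^{-cq}.\tag4$$

Decompose $f$ in the same way, with truncation $f^{(q)}$. Put $F=\max_t\|f_{u_t}\|_\infty$ and $E=\max_t\|f_{u_t}-f^{(q)}_{u_t}\|_\infty$.

Given both functions, Pinsker's inequality bounds the total variation between the two laws of the actions by $\sqrt TE/2$. For a fixed action sequence, the two regrets differ by at most $2TE$, and the original one lies in $[0,2TF]$. The expected regrets thus differ by at most $\mathbb E[2TE+T^{3/2}FE]$. Now apply Cauchy–Schwarz with $\mathbb EF^2\le CT$ and $\mathbb EE^2\le CTe^{-2cq}$. ∎

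### C.6 Proof of Lemma B.6

Define
$$\zeta_M(g)=\min_x\{-\partial^2g(x)+M(\max g-g(x))\}.$$
By compactness, as $M\to\infty$ this increases to $\zeta_\infty(g)$, the minimum of $-\partial^2g$ over the maximizers of $g$. We have $\zeta_\infty(g)\ge0$ and $|\zeta_M(g)|\le\|g\|_*$.

Choose $k\ge1$ with $a_k>0$. The function $g_0(x)=\langle e_1,x\rangle^k$ lies in the RKHS of $Z_k$, and $-\partial^2g_0=k$ at its maximizers. So $\zeta_\infty>0$ on a $\|\cdot\|_*$-neighborhood of $g_0$.

The process $Z$ falls in this neighborhood with positive probability. Indeed, a long initial sum is a finite-dimensional Gaussian vector whose support contains $g_0$, and the independent tail is small with positive probability by (4). Hence $\mathbb E\zeta_\infty(Z)>0$. By dominated convergence, we can fix $M$ with $2c_0:=\mathbb E\zeta_M(Z)>0$.

The functional $\zeta_M$ is $(1+2M)$-Lipschitz for $\|\cdot\|_*$. By (4), $\mathbb E\zeta_M(Z^{(q)})\ge c_0$ for large $q$. Finally, $\zeta_M$ is positively homogeneous and $f_u$ has the law of $s(u)Z^{(q)}$. So $\mathbb E\zeta_M(f_u)\ge c_0s(u)$, which implies the claim. ∎

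### C.7 Proof of Lemma B.7

*Step 1: regret controls the slope.* Put $\psi_t=\partial f_{u_t}(x_t)$. Taylor's theorem along $\theta\mapsto R_\theta x_t$ gives
$$\psi_t^2\le2\|\partial^2f_{u_t}\|_\infty\,\Delta_t\le2q^2\|f_{u_t}\|_{\mathcal H_q}\Delta_t .$$
Split according to the event in (2). On that event use $\Delta_t\le2\|f_{u_t}\|_{\mathcal H_q}$ and Cauchy–Schwarz. For $q\ge4$ this yields
$$\mathbb E\psi_t^2\le\Theta\,(\mathbb E\Delta_t+e^{-q^2/4})\le\Theta\,\delta_t.\tag5$$

*Step 2: rotating the prior.* The truncated kernel is rotation invariant, so $g\mapsto g\circ R_\theta$ is orthogonal on $\mathcal H_q$. Hence $\partial$ is skew-symmetric there. Its eigenvalues have modulus at most $q$, so $0\le-\operatorname{tr}\partial^2\le Nq^2$.

On $\mathcal H_q^n$ the prior density is proportional to $e^{-U}$, where
$$U(f)=\frac12\sum_u[L_\rho]_{uu}\|f_u\|^2-\sum_{u<v}w_{uv}\langle f_u,f_v\rangle .$$
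For $b\in\mathbb R^n$, let $X_b$ denote differentiation along the vector field $f\mapsto(b_u\partial f_u)_u$. This field is divergence free. Skew-symmetry gives $X_b\|f_u\|^2=0$ and
$$X_b^2\langle f_u,f_v\rangle=(b_u-b_v)^2\langle\partial^2f_u,f_v\rangle .$$
Moreover $\mathbb E\langle\partial^2f_u,f_v\rangle=G(u,v)\operatorname{tr}\partial^2$ and $G(u,v)\le A^2$. Integration by parts gives
$$\mathbb E(X_bU)^2=\mathbb EX_b^2U=(-\operatorname{tr}\partial^2)\sum_{u<v}w_{uv}G(u,v)(b_u-b_v)^2\le\Theta\,b^\top L_\rho b.\tag6$$

*Step 3: rotating the experiment.* Consider the joint law of $f$ and $(x_1,y_1,\dots,y_{t-1},x_t)$. Up to factors that do not depend on $f$, its density is
$$\exp\Big(-U(f)-\tfrac12\sum_{i<t}(y_i-f_{u_i}(x_i))^2\Big).$$
Applying $X_b$ to the exponent gives the score
$$\Xi=-X_bU+\sum_{i<t}b_{u_i}\psi_i\varepsilon_i .$$
Each $\varepsilon_i$ is independent of $f$, of the earlier rounds and of $x_i$, so these terms are orthogonal. By (5) and (6),
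$$\mathbb E\Xi^2\le\Theta\,b^\top(L_\rho+\operatorname{diag}p)\,b .$$

Now integrate by parts in $f$ with the data fixed. This is justified because the integrands are polynomials times a Gaussian density. We obtain
$$b_{u_t}\,\mathbb E\,\partial^2f_{u_t}(x_t)=\mathbb EX_b\psi_t=-\mathbb E[\psi_t\Xi].$$
Take $b=G^pe_{u_t}$, so that $b_{u_t}=b^\top(L_\rho+\operatorname{diag}p)b=G^p(u_t,u_t)$. Cauchy–Schwarz and (5) give
$$G^p(u_t,u_t)\,\big(\mathbb E\,\partial^2f_{u_t}(x_t)\big)^2\le\Theta\,\delta_t .$$

If $\mathbb E\Delta_t\le c_0/(2AM)$, then Lemma B.6 gives $|\mathbb E\,\partial^2f_{u_t}(x_t)|\ge c_0/(2A)$, and the claim follows. Otherwise $\delta_t$ exceeds a positive constant, and the claim follows from $G^p(u_t,u_t)\le A^2$. ∎
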